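# MINIMAX VOLUME CORRECTION FOR THE MARGINAL LIKELIHOOD OF A POSTERIOR WITH CONVEX LEVEL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Hsiao and Chang tuned the ellipsoid of the volume-corrected Laplace-Metropolis estimator by minimizing an expansion of the mean square relative error (MSRE). For $m$ draws in dimension $d$, the minimum has order $m^{-4/(d+4)}$. We replace the ellipsoid by nested convex hulls, built from the draws and the unnormalized posterior values at the draws. The estimator is affine invariant and needs no tuning. For independent draws and fixed $d$, its MSRE is $o(1/m)$ for every posterior with convex upper level sets, with no condition on smoothness or tails. We determine the minimax rates over classes of such posteriors defined by a moment of the log posterior and a Hölder-type condition, and show that this one estimator attains them all. Over all log-concave posteriors it attains the minimax rate $m^{-(d+3)/(d+1)}$.

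**Key words and phrases:** Convex hull, Laplace-Metropolis method, marginal likelihood, minimax rate, unimodality.

## 1. Introduction

Let $q(\theta)=p(y\mid\theta)p(\theta)$, $\theta\in\mathbb R^d$. Bayesian model comparison requires the marginal likelihood $C=\int q$. A posterior simulation supplies draws $\theta^{(1)},\dots,\theta^{(m)}$ from the density $p=q/C$. It usually supplies the values $q(\theta^{(i)})$ as well, since a Metropolis sampler computes them. We ask how accurately $C$ can be recovered from this output, as measured by
$$\mathrm{MSRE}=E(C/\hat C-1)^2 .$$

DiCiccio *et al.* (1997) corrected the Laplace approximation using the fraction of draws in an ellipsoid around the mode. Huang *et al.* (2003) optimized the size of that ellipsoid for twice differentiable unimodal posteriors with an interior mode. Later estimators use the values of $q$ at all the draws and reach the order $1/m$.

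We show that the shape of the posterior alone permits a smaller order, and we find the best one. Unimodality is understood in the sense of Anderson (1955): the sets $\{q\ge t\}$ are convex. This is the usual notion when $d=1$. When $d\ge2$ it is stronger than having a single local maximum. It holds for all log-concave and multivariate $t$ densities, and for every posterior in the simulation study of Huang *et al.*

For independent draws in fixed dimension, our estimator has MSRE $o(1/m)$ at every unimodal posterior (Theorem 3.1). The main result, Theorem 3.4, gives matching upper and lower bounds over classes of unimodal posteriors. For example, when $d\ge3$, a sufficiently large fixed bound on the posterior variance of $\log q$ leads to the minimax rate $m^{-(d+3)/(d+1)}$. The lower bounds apply to every estimator based on the simulation output.

Section 2 reviews earlier work. Section 3 contains the estimator and the results, Section 4 gives examples, and Section 5 discusses limitations. All proofs are collected in the Appendix.

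## 2. Literature review

### 2.1 Volume correction on an ellipsoid

Let $\theta^*$ be the mode, $\Sigma^*$ the inverse Hessian of $-\log q$ there, and $C_{Lap}$ the Laplace approximation. Let $B_\delta$ be the ellipsoid of Mahalanobis radius $\delta$ about $\theta^*$, let $\alpha$ be its $N(\theta^*,\Sigma^*)$ probability, and let $\hat P(B_\delta)$ be the fraction of draws in it. The estimator of DiCiccio *et al.* is
$$\hat C_{vc}=C_{Lap}\,\alpha/\hat P(B_\delta).\tag{2.1}$$
Theorem 3.2 of Huang *et al.* balances a squared bias of order $\delta^4$ against a variance of order $(m\delta^d)^{-1}$. This gives $\delta\asymp m^{-1/(d+4)}$ and an MSRE of order $m^{-4/(d+4)}$, provided that $\mathrm{tr}\{\Sigma^*\nabla^2p(\theta^*)\}+d\,p(\theta^*)\ne0$.

That coefficient vanishes for the exact Hessian, because $\nabla^2p(\theta^*)=-p(\theta^*)\Sigma^{*-1}$. The formula therefore describes versions of (2.1) in which another matrix, such as the posterior covariance, replaces $\Sigma^*$. In either case, with $\pi_\delta=\int_{B_\delta}p$ and $b=C\pi_\delta/(\alpha C_{Lap})$, the MSRE of (2.1) equals
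$$(b-1)^2+\frac{b^2(1-\pi_\delta)}{m\pi_\delta}.$$
So for an everywhere positive $q$, no deterministic choice of radii gives $o(1/m)$ unless $C_{Lap}=C$.

### 2.2 Reciprocal importance sampling

Gelfand and Dey (1994) estimate $1/C$ by the sample mean of $g/q$, where $g$ is a density supported in $\{q>0\}$. Robert and Wraith (2009) take $g$ uniform on one convex hull of high-density draws. Wang *et al.* (2018) take a step function, Metodiev *et al.* (2025) a uniform density on an ellipsoid of optimized radius, and Naderi *et al.* (2025) a uniform density on a union of ellipsoids. For a fixed $g\ne p$ the MSRE is at least a constant times $1/m$. Weinberg (2012) approaches the problem by integrating over the levels of the posterior.

Orders below $1/m$ are available from kernel smoothing; see Zhang (1996) and Delyon and Portier (2016). Those results rest on smoothness and a choice of bandwidth, and concern different classes from ours.

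### 2.3 The volume of a convex body

The closest earlier results treat a flat posterior, $q=1_K$ with $K$ convex. Gayraud (1997), using sample splitting, and Baldin and Reiß (2016) showed that the minimax mean square error for the volume of $K$ has order $m^{-(d+3)/(d+1)}$. Chatterjee *et al.* (2025) give finite-sample confidence intervals. The underlying geometric bound is that of Bárány and Larman (1988) for the volume missed by a random convex hull. Pafis (2026) studies the missed mass for log-concave distributions.

Our estimator combines these ideas with those of Section 2.2. The new points are the use of all levels of $q$ at once and the resulting sharp theory for non-flat posteriors.

## 3. Volume correction on nested hulls

**ASSUMPTIONS.** (i) $0<C<\infty$. (ii) $q$ is unimodal, that is, $K_s=\{q\ge e^{-s}\}$ is convex for every real $s$. (iii) The draws are independent (except in Proposition 3.2), and $m=2n$ with $n\ge\max(40,d+1)$.

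We write $|K|$ for the volume of a set $K$. Arrange the first $n$ draws so that their $q$-values satisfy $q_1\ge\dots\ge q_n$, and put $q_{n+1}=0$. Let $H_i$ be the convex hull of the first $i$ of them. Define
$$L=\sum_{i=1}^n(q_i-q_{i+1})1_{H_i},\qquad V=\int L=\sum_{i=1}^n(q_i-q_{i+1})|H_i|.\tag{3.1}$$
The set $\{L\ge e^{-s}\}$ is the convex hull of those of the first $n$ draws that lie in $K_s$. Hence $0\le L\le q$. Indeed, $L$ is the largest lower bound for $q$ implied by these draws and unimodality.

The second half of the sample estimates the fraction of $C$ that lies under $L$:
$$\rho_j=\frac{L(\theta^{(n+j)})}{q(\theta^{(n+j)})}\in[0,1],\qquad \hat P=\frac1n\sum_{j=1}^n\rho_j,\qquad \hat C=\frac V{\hat P}.\tag{3.2}$$
Like (2.1), this is a known integral divided by an estimated proportion. If $n\hat P<2$ we set $\hat C=\infty$, which counts as a relative error of one.

The accuracy is governed by
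$$\Delta_n=E\int(1-L/q)^2\,p .$$
For any $k\ge1$, $\Delta_k$ denotes the same quantity with $L$ built from $k$ draws.

**THEOREM 3.1.** *Under (i)–(iii), for every $1\le k\le n$,*
$$\mathrm{MSRE}\le\frac{5\Delta_n}n+3(4\Delta_k)^{\lfloor n/k\rfloor}.\tag{3.3}$$
*Moreover $\Delta_n\to0$. Consequently $\mathrm{MSRE}=o(1/m)$ for every unimodal posterior.*

### 3.1 The univariate case

In one dimension the constants can be made explicit. Let $F$ be the posterior distribution function, and put $I(u)=p(F^{-1}(u))$.

**THEOREM 3.2.** *Assume (i)–(iii) with $d=1$, and suppose that $I^{1/\nu}$ is concave on $(0,1)$ for some $\nu\ge1$. Then $\Delta_n\le4\nu^2/(n+2)$ and*
$$\mathrm{MSRE}\le\frac{80\nu^2}{m^2}+3\exp\Big(-\Big\lfloor\frac m{88\nu^2}\Big\rfloor\Big).\tag{3.4}$$
*The condition holds with $\nu=1$ for every log-concave posterior, and with $\nu=1+1/f$ for the $t$ distribution with $f$ degrees of freedom.*

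### 3.2 The multivariate case

The following results hold for every $d\ge1$. Two features of the posterior determine the error. The first is the spread of its mass over the levels,
$$w(s)=e^{-s}|K_s|/C .$$
By convolution, $w$ is the density of $S=-\log q(\theta)+X$, where $\theta\sim p$ and $X$ is an independent standard exponential variable.

The second is how quickly $q$ can rise inside a level set. For a bounded convex set $K$ with closure $\bar K$, define the relative depth of an interior point by
$$D_K(\theta)=\max\{h\ge0:\theta+h(\bar K-\bar K)\subset\bar K\}.$$
For $0\le\beta\le1$ and a measurable function $\Lambda\ge0$, consider the condition
$$1-\frac{e^{-s}}{q(\theta)}\le\Lambda(s)\,D_{K_s}(\theta)^\beta\qquad\text{for all $s$ and all }\theta\in\operatorname{int}K_s .\tag{3.5}$$
This is an affine invariant Hölder-type condition. With $\beta=0$ and $\Lambda=1$ it holds for every unimodal $q$. Put
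$$\kappa=\frac{2(1+\beta)}{d+1}.$$

**THEOREM 3.3.** *Assume (i)–(iii) and (3.5) with $\beta<d$. There is a constant $c$, depending only on $d$ and $\beta$, such that*
$$\Delta_n\le c\int w(s)\min\big[1,\ \Lambda(s)\{nw(s)\}^{-\kappa}\big]\,ds.\tag{3.6}$$

For $r>0$, let $\mathcal U(r,\beta,M)$ be the class of $q$ satisfying (i), (ii), condition (3.5) with $\Lambda\equiv M$, and
$$\inf_{s_0\in\mathbb R}\int|\log q-s_0|^r\,p\le M .$$
For $\beta=0$ and $M\ge1$, the class thus requires only unimodality and a moment bound. Let $\mathcal L$ be the class of all log-concave $q$ satisfying (i). For a class $\mathcal F$, define
$$\mathcal R_m(\mathcal F)=\inf_{\tilde C}\ \sup_{q\in\mathcal F}E(C/\tilde C-1)^2 .$$
The infimum is over all possibly randomized functions of the $m$ pairs $(\theta^{(i)},q(\theta^{(i)}))$ with values in $(0,\infty]$.

**THEOREM 3.4.** *Fix $d\ge1$ and let the draws be independent.*

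*(a) Fix $r>0$, $0\le\beta\le1$ and $M\ge M_0$, where $M_0$ depends only on $d$ and $r$. As $m\to\infty$,*
$$\mathcal R_m\big(\mathcal U(r,\beta,M)\big)\asymp
\begin{cases}
m^{-1-\kappa}, & \kappa<r/(r+1),\\
m^{-1-\kappa}(\log m)^{\kappa}, & \kappa=r/(r+1),\\
m^{-1-r/(r+1)}, & \kappa>r/(r+1).
\end{cases}\tag{3.7}$$

*(b) $\mathcal R_m(\mathcal L)\asymp m^{-(d+3)/(d+1)}$.*

*The estimator (3.2) attains all these rates. The lower bounds remain true if the classes are restricted to infinitely differentiable $q$ with a unique nondegenerate interior mode, and the estimator is also given $\theta^*$, $\Sigma^*$, $q(\theta^*)$ and all derivatives of $q$ at the draws.*

In the first line of (3.7) the geometry of the level sets determines the rate. In the third line the tails do. For instance, bounded variance of $\log q$ corresponds to $r=2$ and $\beta=0$. The rate is then $m^{-5/3}$ for $d=1$, $m^{-5/3}(\log m)^{2/3}$ for $d=2$, and $m^{-(d+3)/(d+1)}$ for $d\ge3$. Letting $r\to0$ shows that no estimator has a uniform rate $m^{-1-\epsilon}$ over all unimodal posteriors.

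Without the restriction to smooth $q$, the lower bound in (b) is essentially that of Gayraud (1997). The upper bound shows that a general log-concave posterior is no harder, in order, than a flat one.

The ratios $\rho_j$ also give an error bar that requires no knowledge of $r$, $\beta$ or $M$.

**PROPOSITION 3.1.** *Under (i)–(iii), $\hat C$ is invariant under invertible affine reparametrization, and $\hat P/V$ is unbiased for $1/C$. Let $\hat\sigma^2$ be the unbiased sample variance of the $\rho_j$, let $0<\eta<1$, and put*
$$\varepsilon=\sqrt{\frac{2\hat\sigma^2\log(4/\eta)}n}+\frac{7\log(4/\eta)}{3(n-1)} .$$
*The interval $(\hat P\pm\varepsilon)/V$ contains $1/C$ with probability at least $1-\eta$, and $E\varepsilon^2\le c_\eta(\Delta_n/n+n^{-2})$.*

For Markov chain output we obtain upper bounds for a truncated loss.

**PROPOSITION 3.2.** *Assume (i) and (ii). Let the two halves of the sample be independent stationary runs of a Markov chain with invariant density $p$. Suppose its transition operator satisfies $\|\mathcal Pf\|\le(1-\gamma)\|f\|$ for all mean-zero $f\in L^2(p)$, with $\gamma>0$ fixed. Then $E\min\{1,(C/\hat C-1)^2\}=o(1/m)$. This truncated risk also obeys the upper bounds in (3.7), with constants depending in addition on $\gamma$.*

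*Implementation.*

1. Sort the first half of the draws by decreasing $q$.
2. Insert them in this order into an incremental convex hull, record the volumes $|H_i|$, and compute $V$ from (3.1).
3. For each remaining draw, find the first $H_i$ that contains it. The value of $L$ there is $q_i$, or zero if there is no such hull.
4. Report (3.2) and the interval of Proposition 3.1.

## 4. Examples

*Example 4.1.* Theorem 3.2 covers the four univariate posteriors used by Huang *et al.* Table 1 compares their simulated MSREs with the bound (3.4), rounded up. Our entries are proved upper bounds, not simulation results.

Table 1. MSRE reported by Huang *et al.* (2003, Table 1) for their optimal volume, and the bound (3.4) for the estimator (3.2).

| Posterior | reported, $m=10^4$ | bound, $m=10^4$ | reported, $m=10^5$ | bound, $m=10^5$ |
|---|---|---|---|---|
| $N(0,1)$ | 1.53e-4 | 8.1e-7 | 3.04e-5 | 8.1e-9 |
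| $t(3)$ | 1.01e-3 | 1.5e-6 | 3.56e-4 | 1.5e-8 |
| Gamma(2,1) | 4.25e-4 | 8.1e-7 | 8.05e-5 | 8.1e-9 |
| Gamma(1,1) | 1.53e-4 | 8.1e-7 | 1.46e-4 | 8.1e-9 |

*Example 4.2.* If $K_s$ is a centered ball of radius $R$, then $D=D_{K_s}(\theta)=(R-|\theta|)/(2R)$.

For $q=e^{-|\theta|^2/2}$ we have $R^2=2s$, and the left side of (3.5) is at most $R(R-|\theta|)=4sD$. Here $w$ is a gamma density.

For the multivariate $t$ density with $f$ degrees of freedom, $e^{-s}/q(\theta)\ge(|\theta|/R)^{f+d}$. The left side of (3.5) is therefore at most $2(f+d)D$, and $\log q$ has all moments.

By Theorems 3.1, 3.3 and 3.4 and affine invariance, all normal and $t$ posteriors with $d\ge4$ have $\mathrm{MSRE}=O(m^{-(d+5)/(d+1)})$.

*Example 4.3.* The ten-dimensional product of Gamma(2,1) densities is log-concave. Its MSRE is therefore $O(m^{-13/11})$, whereas $m^{-4/(d+4)}=m^{-2/7}$.

## 5. Concluding remarks

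For a unimodal posterior, every hull of high-density draws lies inside a level set. The correction region can therefore grow to cover nearly all the posterior mass without introducing smoothing bias. This removes the trade-off that determines the radius in (2.1), and it is why one estimator attains all the rates of Theorem 3.4.

There are three limitations. First, the method needs convex level sets. An observed ratio $\rho_j>1$ proves that this assumption fails. Second, it uses the value of $q$ at every draw, whereas (2.1) uses only the value at the mode. Third, the rates are for fixed $d$, and both the constants and the cost of computing hulls grow quickly with $d$. Some such growth is unavoidable: Eldan (2011) showed that polynomially many draws do not determine the volume of a convex body.

## Appendix: Theoretical details

The letters $c,c',c_0,c_1$ denote positive constants that do not depend on $m$ or on the particular $q$. The values of $c$ and $c'$ may change from line to line. The open unit ball is denoted by $B$.

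**PROOF FOR THEOREM 3.1.** Condition on the first half of the sample. The $\rho_j$ are then independent with mean $a=V/C$, and their variance is at most $\int(1-L/q)^2p$. Put $T=\sum_j\rho_j$ and $Z=C/\hat C$. If $a=0$, then $Z=0$ almost surely. Otherwise $Z=(\hat P/a)1\{T\ge2\}$.

On $\{T\ge2\}$ we have $\sum_j\rho_j^2\le T\le T^2/2$, and hence $T^2\le2\sum_{i\ne j}\rho_i\rho_j$. So the conditional mean of $Z^2$ is at most 2. That of $(Z-1)^2$ is at most 3, whatever the value of $a$.

Now suppose $a\ge1/2$. If $T\ge2$, then $(Z-1)^2\le4(\hat P-a)^2$. If $T<2$, then $(Z-1)^2=1$ and $|\hat P-a|\ge1/2-2/n\ge0.45$. In both cases
$$(Z-1)^2\le5(\hat P-a)^2.\tag{A.1}$$
It follows that $\mathrm{MSRE}\le5\Delta_n/n+3\Pr(a<1/2)$.

Take $\lfloor n/k\rfloor$ disjoint blocks of $k$ draws from the first half, before sorting. The envelope $L'$ built from one block satisfies $L'\le L$, so $a'=\int L'/C\le a$. By Jensen's inequality, $E(1-a')^2\le\Delta_k$, and thus $\Pr(a'<1/2)\le4\Delta_k$. Independence of the blocks gives (3.3).

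Finally, apply Theorem 3.3, whose proof below does not use the present theorem, with $\beta=0$ and $\Lambda=1$. Since $\int w=1$, dominated convergence gives $\Delta_n\to0$. Fixing $k$ with $4\Delta_k\le1/e$ makes the last term of (3.3) exponentially small. $\square$

**PROOF FOR THEOREM 3.2.** Fix $\theta=F^{-1}(u)$. Let $\delta_+$ be the distance from $u$ to the nearest of $F(\theta^{(1)}),\dots,F(\theta^{(n)})$ above it, with $\delta_+=1-u$ if there is none. Define $\delta_-$ in the same way below $u$. Since $I^{1/\nu}$ is concave and nonnegative,
$$\frac{I(u+\delta)}{I(u)}\ge\Big(1-\frac\delta{1-u}\Big)^\nu\ge1-\frac{\nu\delta}{1-u},\qquad 0\le\delta<1-u,$$
and similarly on the left.

If $\theta$ has a neighbouring draw on each side, then $L(\theta)$ is at least the smaller of their $q$-values. Therefore
$$\{1-L(\theta)/q(\theta)\}^2\le\nu^2\Big\{\frac{\delta_+^2}{(1-u)^2}+\frac{\delta_-^2}{u^2}\Big\}.$$
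This also holds if a neighbour is missing, because the right side is then at least one. Since $\Pr(\delta_->t)=(1-t)^n$ for $t<u$,
$$\int_0^1\frac{E\delta_-^2}{u^2}\,du=\int_0^12t(1-t)^n\Big(\frac1t-1\Big)dt=\frac2{n+2}.$$
The term with $\delta_+$ is the same. Hence $\Delta_n\le4\nu^2/(n+2)$ for every $n\ge1$.

Take $k=\lfloor16e\nu^2\rfloor\le44\nu^2$, so that $4\Delta_k\le1/e$. If $k\le n$, then (3.4) follows from (3.3). If $k>n$, it follows from $\mathrm{MSRE}\le3$.

For log-concave $p$, the right derivative $I'(u)=(\log p)'(F^{-1}(u))$ is nonincreasing. For the $t$ density with $\nu=1+1/f$, the derivative $(I^{1/\nu})'(u)$ is a negative multiple of $(p^{1/\nu-1})'(F^{-1}(u))$. It is nonincreasing because $p^{1/\nu-1}\propto(1+\theta^2/f)^{1/2}$ is convex. $\square$

Theorem 3.3 needs a version of the Bárány–Larman bound that keeps track of depth. We obtain it from the gradient map of the log-Laplace transform, a tool used in convex geometry by Klartag (2006) and Bubeck and Eldan (2019). Inequality (A.3) below is known from Kalai and Vempala (2006).

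**LEMMA A.1.** *Let $K\subset\mathbb R^d$ be a convex body. For $x\in\operatorname{int}K$ there are open ellipsoids $\mathcal E_x\subset K$ centered at $x$ such that, for all $h>0$,*
$$|\{D_K<h\}|\le ch|K|,\qquad\int_{\{D_K\ge h\}}\Big(\frac{|K|}{|\mathcal E_x|}\Big)^2dx\le ch^{-d}|K|,\tag{A.2}$$
*where $c$ depends only on $d$.*

*Proof.* The claims are affine invariant. By John's theorem we may assume $B\subset K\subset d\bar B$. Then $K-K\subset2dK$, so $D_K\ge h$ on $(1-2dh)K$ when $2dh<1$. This proves the first inequality with $c=2d^2$.

For $\xi\in\mathbb R^d$, let $\mu_\xi$ have density proportional to $e^{\langle\xi,y\rangle}1_K(y)$, with mean $x(\xi)$ and covariance $\Sigma_\xi$. The map $\xi\mapsto x(\xi)$ is a diffeomorphism from $\mathbb R^d$ onto $\operatorname{int}K$ with Jacobian matrix $\Sigma_\xi$ (Brown (1986), Theorem 3.6). Set
$$\mathcal E_{x(\xi)}=x(\xi)+e^{-1}\Sigma_\xi^{1/2}B .$$

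A real log-concave variable with mean 0 and variance 1 has density at most 1 and is nonnegative with probability at least $1/e$ (Lovász and Vempala (2007), Lemmas 5.4 and 5.5). Its support therefore reaches $1/e$. Applying this to the one-dimensional projections of $\mu_\xi$ gives
$$\max_{y\in K}\langle v,y-x(\xi)\rangle\ge e^{-1}(v^t\Sigma_\xi v)^{1/2}\quad\text{for all }v.$$
Thus $\mathcal E_{x(\xi)}\subset K$.

Let $z$ maximize $\langle\xi,\cdot\rangle$ on $K$. For $0<\tau\le1$ we have $z+\tau(K-z)\subset K$, and so
$$\tau^d\int_Ke^{\tau\langle\xi,y-z\rangle}dy\le\int_Ke^{\langle\xi,y-z\rangle}dy .$$
Differentiating at $\tau=1$ gives
$$\langle\xi,z-x(\xi)\rangle\le d.\tag{A.3}$$
If $D_K(x(\xi))\ge h$, then $x(\xi)+hB\subset K$, and (A.3) forces $|\xi|\le d/h$. Changing variables from $x$ to $\xi$,
$$\int_{\{D_K\ge h\}}|\mathcal E_x|^{-2}dx\le\int_{|\xi|\le d/h}\frac{e^{2d}}{|B|^2\det\Sigma_\xi}\det\Sigma_\xi\,d\xi=ch^{-d}.$$
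Since $|K|\le d^d|B|$, the second inequality follows. $\square$

**PROOF FOR THEOREM 3.3.** The identity $(q-L)^2/q=2\int_L^q(1-t/q)\,dt$ and the substitution $t=e^{-s}$ give
$$\Delta_n=2\int w(s)J(s)\,ds,\qquad J(s)=\frac1{|K_s|}\int_{K_s}\Big(1-\frac{e^{-s}}{q(x)}\Big)\Pr\{L(x)<e^{-s}\}\,dx .$$
Levels with $|K_s|=0$ are omitted. Clearly $J\le1$.

Fix $s$ and write $K=K_s$. A convex set of finite positive volume is bounded, so Lemma A.1 applies to $\bar K$. The open ellipsoids lie in $\operatorname{int}K$.

Cut $\mathcal E_x$ into $2^d$ orthants along its principal axes. Every closed half-space with $x$ on its boundary contains one of these orthants. Hence, if each orthant contains one of the first $n$ draws, then $x$ lies in the convex hull of the draws in $K$, and $L(x)\ge e^{-s}$. Each orthant has posterior probability at least $2^{-d}w(s)|\mathcal E_x|/|K|$. With $\lambda=2^{-d}nw(s)$, it follows that
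$$\Pr\{L(x)<e^{-s}\}\le2^de^{-\lambda|\mathcal E_x|/|K|}\le2^d\lambda^{-2}\Big(\frac{|K|}{|\mathcal E_x|}\Big)^2.\tag{A.4}$$

Put $h=\lambda^{-2/(d+1)}$. Split $K$ into $\{D_K<h\}$ and the sets $\{2^ih\le D_K<2^{i+1}h\}$, $i\ge0$. By (3.5), (A.2) and (A.4),
$$J(s)\le c\Lambda(s)\Big\{h^{1+\beta}+\lambda^{-2}\sum_{i\ge0}(2^ih)^{\beta-d}\Big\}\le c\Lambda(s)h^{1+\beta}.$$
The last step uses $\beta<d$ and $\lambda^{-2}=h^{d+1}$. Since $h^{1+\beta}=\lambda^{-\kappa}$, this proves (3.6). $\square$

**PROOF FOR THEOREM 3.4: UPPER BOUNDS.** (a) Multiplying $q$ by a constant changes neither the MSRE nor membership in the class. We may therefore assume $\int(1+|s|)^rw(s)\,ds\le c$. Put $T=n^{1/(r+1)}$. The range $|s|>T$ contributes at most $cT^{-r}=cn^{-r/(r+1)}$ to (3.6).

Suppose $\kappa<1$, which implies $d\ge2$. By Hölder's inequality, the range $|s|\le T$ contributes at most
$$cn^{-\kappa}\int_{-T}^Tw^{1-\kappa}\,ds\le cn^{-\kappa}\Big\{\int_{-T}^T(1+|s|)^{-r(1-\kappa)/\kappa}ds\Big\}^{\kappa}.$$
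In the three cases of (3.7), the right side has order $n^{-\kappa}$, $n^{-\kappa}(\log n)^\kappa$ and $n^{-\kappa}T^{\kappa(r+1)-r}=n^{-r/(r+1)}$, respectively.

Suppose $\kappa\ge1$. Then the integrand in (3.6) is at most $c/n$, so the range $|s|\le T$ contributes at most $cT/n=cn^{-r/(r+1)}$. When $d=1$ we use (3.6) here with $\beta=0$ and $\Lambda=1$.

These bounds on $\Delta_n$ are uniform over the class. Hence a single $k$ satisfies $4\Delta_k\le1/e$ throughout the class, and (3.3) gives the result.

(b) For $d=1$ apply Theorem 3.2. For $d\ge2$, an integrable log-concave $q$ with $C>0$ is bounded, so we may normalize $\sup q=1$. By the Brunn–Minkowski inequality, $|K_s|^{1/d}$ is concave on $(0,\infty)$. Hence $|K_s|/s^d$ is nonincreasing, and $S$ is stochastically smaller than a Gamma$(d+1,1)$ variable. Since $0\le-\log q(\theta)\le S$,
$$\mathcal L\subset\mathcal U\big(3,\,0,\,(d+1)(d+2)(d+3)\big).$$
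As $2/(d+1)<3/4$, the first upper bound in (a) applies. $\square$

The lower bounds use a hypercube argument of Assouad's type. As in the flat case (Gayraud (1997)), the perturbations are placed near a sphere. Here we perturb many level sets at once.

**LEMMA A.2.** *Let $q_\omega=q_0+\sum_{i=1}^N\omega_ig_i$ for $\omega\in\{0,1\}^N$, where $q_0,g_i\ge0$ and the $g_i$ vanish outside disjoint compact sets $G_i$. Suppose that*
$$\Gamma^{-1}\le C_\omega=\int q_\omega\le\Gamma,\qquad\int_{G_i}q_\omega\le\Gamma/m$$
*for all $\omega$ and $i$, and that $m\ge2\Gamma^2$. Then every estimator satisfies*
$$\max_\omega E_\omega(C_\omega/\tilde C-1)^2\ge\frac{e^{-2\Gamma^2}}{4\Gamma^2}\sum_{i}\Big(\int g_i\Big)^2,$$
*even if it is told $\omega_i$ for every $G_i$ that contains a draw.*

*Proof.* Projecting $\tilde C$ onto $[\Gamma^{-1},\Gamma]$ does not increase the loss. After this projection the loss is at least $\Gamma^{-2}(C_\omega-\tilde C)^2$.

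Give $\omega$ the prior proportional to $C_\omega^m$. The joint density of $\omega$ and the draws is then proportional to $\prod_lq_\omega(\theta^{(l)})$, which depends only on the revealed coordinates of $\omega$. Given the draws and those coordinates, the remaining coordinates are thus independent fair bits. The conditional variance of $C_\omega$ is $\frac14\sum(\int g_i)^2$, where the sum is over the sets $G_i$ containing no draw. Under every $\omega$, a given $G_i$ contains no draw with probability at least $(1-\Gamma^2/m)^m\ge e^{-2\Gamma^2}$. Taking expectations proves the lemma. $\square$

The revealed coordinates determine $q_\omega$ in a neighbourhood of each draw. The lemma therefore covers estimators that use values and derivatives of $q$ at the draws.

**LEMMA A.3.** *For $0<h\le1/4$ there are $N\ge c'h^{-(d-1)/2}$ and infinitely differentiable log-concave functions*
$$f_{h,\omega}=f_{h,0}+\sum_{i=1}^N\omega_ig_i,\qquad\omega\in\{0,1\}^N,$$
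*with values in $[0,1]$ and the following properties. Each $f_{h,\omega}$ equals 1 for $|x|\le1$, equals 0 for $|x|\ge1+h$, and is $(c/h)$-Lipschitz. The $g_i$ are nonnegative and vanish outside disjoint compact sets $G_i\subset\{1\le|x|\le1+h\}$, with*
$$|G_i|\le ch^{(d+1)/2},\qquad\int g_i\ge c'h^{(d+1)/2}.$$
*The constants depend only on $d$.*

*Proof.* Let $\chi$ be the survival function of the density proportional to $\exp\{-1/t-1/(1-t)\}$ on $(0,1)$. It is smooth, equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$, and decreases strictly in between. It is log-concave because the density is.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ supported in $B$, with Hessian of operator norm at most 1 and $\psi\ge c_0>0$ on $\frac12\bar B$. Let $z_1,\dots,z_N$ be a maximal $3\sqrt h$-separated subset of the unit sphere, so that $N\ge c'h^{-(d-1)/2}$. Define
$$f_{h,\omega}(x)=\chi\Big(\frac{|x|^2-1}h-\sum_i\omega_i\,\psi\Big(\frac{x-z_i}{\sqrt h}\Big)\Big).$$
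The bumps have disjoint supports, so the argument of $\chi$ has Hessian at least $h^{-1}$ times the identity. Hence $f_{h,\omega}$ is log-concave. The stated values and the Lipschitz bound follow directly from the formula.

Changing $\omega_i$ from 0 to 1 adds a function $g_i\ge0$ that vanishes outside
$$G_i=\{|x-z_i|\le\sqrt h,\ 1\le|x|\le1+h\}.$$
This set has volume at most $ch^{(d+1)/2}$. Suppose $x/|x|$ is within $\sqrt h/4$ of $z_i$ and $|x|^2=1+hu$ with $0\le u\le1$. Then $|x-z_i|\le\sqrt h/2$, so $g_i(x)\ge\chi(u-c_0)-\chi(u)$. Integrating in polar coordinates gives $\int g_i\ge c'h^{(d-1)/2}\cdot h$. $\square$

**PROOF FOR THEOREM 3.4: LOWER BOUNDS.** For (b), take $q_\omega(x)=e^{-|x|^2/2}f_{h,\omega}(x)$ with $h=\frac14m^{-2/(d+1)}$. These functions are smooth and log-concave, and they coincide near their common mode. Lemma A.2 gives the lower bound $c'Nm^{-2}\ge c'm^{-(d+3)/(d+1)}$.

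For (a) we build a smooth staircase. All constants below depend only on $d$ and $r$.

*Step 1: construction.* Let $(b_j)_{j\ge0}$ satisfy
$$b_0=1,\qquad2^{-r-2}\le b_{j+1}/b_j\le1,\qquad\sum_j(1+j)^rb_j\le c.\tag{A.5}$$
Put
$$t_j=4^{-jd}b_j,\quad h_j=\tfrac14\min\{1,(mb_j)^{-2/(d+1)}\},\quad k_j=\lfloor(4h_j)^{-\beta}\rfloor,\quad R_{jl}=4^j(1+l/k_j).$$
Let $\phi(x)=\exp\{-|x|^2/(1-|x|^2)\}1_B(x)$, and define
$$q_\omega=\phi+\sum_{j\ge0}Q_j,\qquad Q_j(x)=\frac{t_j}{k_j}\sum_{l=0}^{k_j-1}f_{h_j,\omega^{jl}}(x/R_{jl}).$$
The binary vectors $\omega^{jl}$ are free for the finitely many $j$ with $mb_j\ge1$. They are zero for all other $j$.

The term $(j,l)$ varies only in the shell $R_{jl}\le|x|\le R_{jl}(1+h_j)$. Since $k_jh_j\le1/4$, we have $R_{jl}(1+h_j)<R_{j,l+1}\le2\cdot4^j$. So the shells are disjoint, and each term is at its maximum on the supports of $\phi$ and of all earlier terms. Every nonempty upper level set of $q_\omega$ at a positive level is therefore an upper level set of a single summand, and is convex.

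On any bounded set all but finitely many terms are constant, so $q_\omega$ is smooth. On $B$ it equals $\phi+\sum_jt_j$. It thus has a unique nondegenerate mode at 0, near which it does not depend on $\omega$.

*Step 2: the moment condition.* Let $A_0=\{|x|<4\}$ and $A_j=\{4^j\le|x|<4^{j+1}\}$ for $j\ge1$. Since $t_{j+1}\le t_j/4$,
$$c't_j\le t_{j+1}\le q_\omega\le3t_j\quad\text{on }A_j.\tag{A.6}$$
Hence $\int_{A_j}q_\omega\le cb_j$, and $|\log q_\omega|\le c(1+j)$ on $A_j$. By (A.5), $c'\le C_\omega\le c$, and the $r$-th posterior moment of $|\log q_\omega|$ is at most $c$.

*Step 3: condition (3.5).* Take $x\ne y$ and put $\delta=|x-y|/4^j$. At most $2+\delta k_j$ terms of $Q_j$ differ between $x$ and $y$. Each differs by at most $(t_j/k_j)\min(1,c\delta/h_j)$. Using $1/k_j\le ch_j^\beta$ when $\delta\le1$, and $0\le Q_j\le t_j$ when $\delta>1$, we obtain
$$|Q_j(x)-Q_j(y)|\le ct_j\delta^\beta .$$

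Suppose $y\in A_j$ and $|x-y|\le4^j/2$. If $j\ge1$, then $\phi$ and all $Q_i$ with $i<j$ vanish at both points. If $j=0$, we use that $\phi$ is Lipschitz. Summing over $i\ge j$ and applying (A.6) gives
$$|q_\omega(x)-q_\omega(y)|\le c\,q_\omega(y)\,(|x-y|/4^j)^\beta.\tag{A.7}$$

Now let $K=\{q_\omega\ge t\}$ with $t>0$, let $x\in\operatorname{int}K$, and put $D=D_K(x)$. By compactness there is $y\in\partial K$ with $y-x\in D(K-K)$. Then $q_\omega(y)=t$. Let $j$ be such that $y\in A_j$.

By (A.6), $t\ge c't_j$, while $q_\omega\le3\cdot4^{j-i}t_j$ on $A_i$ for $i\ge j$. So $K$ has diameter at most $c_14^j$, and $|x-y|\le c_14^jD$. If $c_1D\le1/2$, then (A.7) gives $1-t/q_\omega(x)\le cD^\beta$. Otherwise $1-t/q_\omega(x)\le1\le(2c_1D)^\beta$. Thus every $q_\omega$ belongs to $\mathcal U(r,\beta,M_0)$ for a suitable $M_0=M_0(d,r)$.

*Step 4: the risk.* Consider an index $j$ with $mb_j\ge1$. It carries at least $c'k_jh_j^{-(d-1)/2}$ free bits. By (A.6) and Lemma A.3, the set belonging to each bit has $q_\omega$-integral at most
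$$ct_j4^{jd}h_j^{(d+1)/2}\le c/m .$$
Switching the bit changes $C_\omega$ by at least $c'/(mk_j)$. For large $m$, Lemma A.2 therefore yields
$$\mathcal R_m\ge\frac{c'}{m^2}\sum_{j:\,mb_j\ge1}\frac{h_j^{-(d-1)/2}}{k_j}\ge\frac{c'}{m^2}\sum_{j:\,mb_j\ge1}(mb_j)^{1-\kappa}.\tag{A.8}$$

*Step 5: choice of $b_j$.* Each of the following sequences satisfies (A.5), uniformly in large $m$.

If $\kappa<r/(r+1)$, take $b_j=2^{-j}$. The term $j=0$ of (A.8) gives $c'm^{-1-\kappa}$.

If $\kappa>r/(r+1)$, take
$$b_j=\max\{2^{-j},\ m^{-1}2^{-(j-J)_+}\},\qquad J=\lfloor m^{1/(r+1)}\rfloor .$$
Then $mb_j=1$ for $\log_2m\le j\le J$. So (A.8) is at least $c'Jm^{-2}$, which has order $m^{-1-r/(r+1)}$.

If $\kappa=r/(r+1)$, take
$$b_j=\max\Big\{2^{-j},\ \frac{2^{-(j-J)_+}}{(1+j)^{r+1}\log m}\Big\},\qquad J=\lfloor m^{1/(2r+2)}\rfloor .$$
For large $m$ we have $mb_j\ge1$ for all $j\le J$. Since $(r+1)(1-\kappa)=1$, (A.8) is at least
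$$\frac{c'}{m^2}\Big(\frac m{\log m}\Big)^{1-\kappa}\sum_{j\le J}\frac1{1+j}\ge c'm^{-1-\kappa}(\log m)^\kappa.\qquad\square$$

**PROOF FOR PROPOSITION 3.1.** Under $\theta\mapsto W\theta+v$, all values of $q$ are divided by $|\det W|$ and all hull volumes are multiplied by it. So $V$ and the $\rho_j$ are unchanged. Since $n\ge d+1$, we have $V>0$ almost surely. Given the first half, $E\hat P=V/C$, which proves unbiasedness.

We use Theorem 4 of Maurer and Pontil (2009). For $n$ independent and identically distributed variables in $[0,1]$, with probability at least $1-\delta$ the expectation exceeds the sample mean by at most
$$\{2\hat\sigma^2\log(2/\delta)/n\}^{1/2}+7\log(2/\delta)/\{3(n-1)\}.$$
Apply this conditionally to $\rho_j$ and to $1-\rho_j$, with $\delta=\eta/2$. This proves the coverage statement. The bound on $E\varepsilon^2$ follows from $E\hat\sigma^2\le\Delta_n$. $\square$

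**PROOF FOR PROPOSITION 3.2.** Let $G$ be a set of posterior probability $\pi$. If $f$ vanishes on $G$, its mean satisfies $\bar f^{\,2}\le(1-\pi)\|f\|^2$. Therefore
$$\|\mathcal Pf\|^2\le\bar f^{\,2}+(1-\gamma)^2(\|f\|^2-\bar f^{\,2})\le(1-\gamma\pi)\|f\|^2 .$$
The probability that $n$ successive states avoid $G$ is thus
$$\big\langle1_{G^c},(1_{G^c}\mathcal P)^{n-1}1_{G^c}\big\rangle\le(1-\pi)(1-\gamma\pi)^{(n-1)/2}\le e^{-\gamma n\pi/2}.\tag{A.9}$$
Independence entered the proof of Theorem 3.3 only through (A.4). Hence (3.6) holds for the chain with $\gamma n/2$ in place of $n$ on the right side.

Choose $k$ with $\Delta_k\le1/8$. Then a block of length $k$ has $a'\ge1/2$ with probability at least $1/2$. Consecutive blocks form a stationary Markov chain. Its operator satisfies the same norm bound, as one sees by first conditioning a function of a block on that block's initial state. Applying (A.9) to this chain gives $\Pr(a<1/2)\le e^{-\gamma\lfloor n/k\rfloor/4}$.

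Given the first run, summing autocovariances shows that $\hat P$ has variance at most $2(\gamma n)^{-1}\int(1-L/q)^2p$. Inequality (A.1) holds for every sample with $a\ge1/2$, so
$$E\min\{1,(C/\hat C-1)^2\}\le\frac{10\Delta_n}{\gamma n}+e^{-\gamma\lfloor n/k\rfloor/4}.$$
The conclusions now follow as in the proofs of Theorems 3.1 and 3.4(a). $\square$
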